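# BANDIT LEARNING IN MATCHING MARKETS FROM CORRUPTED REWARDS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decentralized matching markets in which each player observes only her own reward, and an adaptive adversary may corrupt that reward. Acceptances and rejections can then be forged, so the players have no reliable signal on which to synchronize. We show that they need none. In our algorithm each player knows only the round number and the numbers $N$ of players and $K$ of arms. It applies to one-to-one and substitutable many-to-one markets with bounded rewards, provided that a player's best available arm always leads her other options by some unknown $\Delta>0$. Suppose that each player's corruption over any $n$ consecutive rounds is at most $C+\Delta n/1000$, with $C$ unknown. Then the market almost surely settles on a stable matching. Each player's regret against it is $\mathcal O(\Lambda\log T+N^{5/2}C/\Delta)$, plus a term polynomial in $N,K,1/\Delta$. The coefficient $\Lambda$ is polynomial in $N$, $K$ and $1/\Gamma$, where $\Gamma\ge\Delta$ is the gap at stable matchings. As $\Gamma\to0$ it has order $N/\Gamma^2$, which is necessary even without corruption. We also prove that the coefficient of $C$ must be $\Omega(N/\Delta)$. When several stable matchings exist, the limit need not be the player-optimal one. Against our adversary, no algorithm has player-optimal regret polynomial in $\log T$ and $C$.

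## 1 INTRODUCTION

In a two-sided market, participants often discover their preferences only by being matched. Liu et al. (2020) modeled this as a bandit problem in which players propose to arms, arms choose among their proposers, and the goal is a stable matching (Gale & Shapley, 1962). Decentralized algorithms for general markets typically coordinate through the market itself. Players read the public matching, or their own rejections, to acquire indices and to agree on when exploration should stop (Kong & Li, 2023; Kong et al., 2024).

Anonymous (n.d.) introduced adversarial corruption into this model. For an unknown corruption level $C$, their Multi-layer ETGS race elects a leader, who repeatedly announces which copy of a learning algorithm everyone should run. The resulting bound multiplies $C$ by powers of $\log T$, and synchronization accounts for a large part of it. They ask for robust algorithms with much better communication efficiency.

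There is a second reason to ask this. Their adversary may alter rewards, but every player sees the true matching, so coordination takes place over a channel that cannot be attacked. An advertiser who sees only clicks, or a client who sees only throughput, has no such channel. She cannot tell a rejection from a poor reward, and whoever can falsify her rewards can also falsify anything that other players try to tell her.

This paper asks whether a market can learn a stable matching when *all* of its feedback is corruptible. We show that it can, with logarithmic regret, an additive cost for corruption, and no messages at all.

Our contributions are as follows. The upper bounds assume rewards in $[0,1]$, substitutable arms, a positive best-response gap $\Delta$, and a common round counter.

- We give an algorithm that uses no leader, indices, shared randomness or acceptance signal, and that is not told $T$, $C$ or the gaps. It reaches a stable matching with regret $\mathcal O(\Lambda\log T+N^{5/2}C/\Delta)$ plus a polynomial term (Theorem 3.2). For small gaps, $\Lambda$ has the optimal order for uncorrupted markets.
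- The guarantee holds against an adversary who sees everything except the current round's coins. The adversary may also spend $\Delta/1000$ per round forever, so the regret stays logarithmic under a total corruption that is linear in $T$.
- We prove that with reward-only feedback the cost of corruption must grow with the market, at least as $NC/\Delta$ (Theorem 4.1).
- Our limit is player-optimal if the stable matching is unique. It is also player-optimal with high probability if the total corruption is below a level chosen in advance. Proposition 4.2 shows that some such restriction is needed.

Related work and the origins of our techniques are discussed in Appendix A.

## 2 PRELIMINARIES

**Two-sided matching markets.** Player $i\in[N]$ has distinct mean rewards $\mu_{i,j}\in(0,1]$ for the arms $j\in[K]$. Action $0$ means abstaining, and $\mu_{i,0}=0$. From a set $S$ of proposers, arm $j$ accepts $\mathrm{Ch}_j(S)\subseteq S$. We assume two standard properties:

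- *Substitutability:* if $i\in S\subseteq S'$ and $i\in \mathrm{Ch}_j(S')$, then $i\in \mathrm{Ch}_j(S)$.
- *Path independence:* $\mathrm{Ch}_j(\mathrm{Ch}_j(S)\cup S')=\mathrm{Ch}_j(S\cup S')$.

Both hold when an arm accepts its highest-ranked proposers up to a capacity. Capacity one gives the usual one-to-one market.

A *seating* is a vector $s\in\{0,\dots,K\}^N$. Player $i$ is *seated* if $s_i\ne0$ and *standing* otherwise. Let $S_j(s)=\{i:s_i=j\}$. Arm $j$ is *available* to $i$ under $s$ if $i\in\mathrm{Ch}_j(S_j(s)\cup\{i\})$. Put $u_{i,j}(s)=\mu_{i,j}$ if $j$ is available to $i$, and $u_{i,j}(s)=0$ otherwise, including for $j=0$.

**Definition 2.1.** *The best-response gap $\Delta$ is the minimum, over players $i$ and seatings $s$, of the difference between the largest and second largest entries of $(u_{i,j}(s))_{0\le j\le K}$. We assume $\Delta>0$ and write $\mathrm{br}_i(s)$ for the maximizer. A seating is a stable matching if $s_i=\mathrm{br}_i(s)$ for every $i$. The stability gap $\Gamma\ge\Delta$ is the same minimum taken over stable matchings only.*

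This is the usual notion of stability: every player is accepted and no pair blocks. The assumption $\Delta>0$ says that no player can be shut out of every arm. It holds for ranked arms of total capacity at least $N$. In one-to-one markets with $N<K$, our $\Delta$ is at least the gap among the top $N+1$ arms used by Anonymous (n.d.).

Call an arm *admissible* for $i$ if it equals $\mathrm{br}_i(s)$ for some $s$. Such an arm has mean at least $\Delta$. The other players occupy at most $N-1$ arms, so a best response is among the top $N$ of the arms that accept $i$ when she proposes alone. Hence she has at most $N$ admissible arms.

**Corrupted reward-only feedback.** Round $t$ proceeds as follows.

1. Rewards $r^S_{i,j}(t)\in[0,1]$ with means $\mu_{i,j}$ are drawn independently of the past.
2. The adversary sees these rewards and the entire past, including all proposals and internal states. It chooses an allowance $c_i(t)\in[0,1]$ for each player.
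3. Each player uses fresh private coins to choose a proposal $A_i(t)$. Let $\bar A_i(t)=A_i(t)$ if she is accepted and $\bar A_i(t)=0$ otherwise. Her true reward is $r^S_{i,\bar A_i(t)}(t)$, with $r^S_{i,0}=0$.
4. She observes only a number $X_i(t)\in[0,1]$, chosen by the adversary within $c_i(t)$ of her true reward.

We require that, for every player $i$ and every interval $J$ of rounds,

$$c_i(J):=\sum_{t\in J}c_i(t)\le C+\frac{\Delta|J|}{1000}.\tag{1}$$

This includes a total budget of $C$ per player, as in Lykouris et al. (2018) and Anonymous (n.d.).

**Regret.** For a possibly random stable matching $m$, define

$$Reg_i(T;m)=\mathbb E\sum_{t=1}^T\big(\mu_{i,m_i}-\mu_{i,\bar A_i(t)}\big)^+ .$$

This dominates the player-pessimal stable regret. If $m$ is the player-optimal stable matching $m^*$, it dominates the player-optimal stable regret $T\mu_{i,m_i^*}-\mathbb E\sum_t\mu_{i,\bar A_i(t)}$.

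## 3 ALGORITHM

We first describe two obstacles that shape the algorithm.

**Predictable signals can be forged.** ETGS-type algorithms take global decisions in monitoring rounds whose times are known in advance. In our model, one unit of corruption changes what a player sees in such a round. We therefore base every decision on observations spread over a long period.

**Reaction times compound.** One player's move can prompt another's, in chains of order $N^2$ links. If each reaction takes time proportional to the time already elapsed, the total delay is exponential in the length of the chain. If instead the players compare all their arms carefully $N^2$ times as often, the leading regret term grows by that factor. We separate the two tasks. A frequent, coarse *scan* notices that an arm has become available. A rare, adaptive *audit* resolves small gaps.

### 3.1 WARM-UP WITH EXACT PAYOFFS

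Suppose for now that each player sees her vector $(u_{i,j}(s))_j$. In a *closed* step, all players act simultaneously:

- a player accepted at her seat moves to her best response;
- a player rejected at her seat stands up;
- a standing player waits.

An *open* step is the same, except that standing players also move to their best responses.

**Lemma 3.1.** *From any seating in which all seated players hold admissible arms, $N^2$ closed steps followed by $2N^2$ open steps lead to a stable matching.*

This is a simultaneous, many-to-one form of the two-phase sequence of Ackermann et al. (2011). The proof is in Appendix B.

### 3.2 ALGORITHM WITH UNKNOWN CORRUPTION

Time is divided into *cycles* $b=1,2,\dots$. A cycle has $L=3N^2$ *steps*, the first $N^2$ closed and the rest open. A step consists of four *periods* of $\ell=8^b$ rounds each, and seats change only between steps.

To *probe* arms with probabilities $(q_j)$ means to select arm $j$ with probability $q_j$ in each round and propose to it. With the remaining probability, and whenever she has no other instruction, a player proposes to her seat, or abstains if she is standing.

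The inputs $\delta\in(0,1/2]$ and $C_0\ge0$ are needed only for player-optimality, and one may take $\delta=1/2$ and $C_0=0$. Set $a=10^4$, $x_0=10$, $x_1=20+4\log(NK)$, and in cycle $b$ set

$$\eta=\frac{2^{-b}}{NK},\qquad y_b=\log\frac{6LNK\,16^b}{\delta},\qquad \varepsilon_b=5NKy_b2^{-b}+\frac{2C_0}{\ell}.$$

**Algorithm 1** Scan-and-Audit (for one player)

Initialize the seat $s=0$, the references $w_j=0$ and the levels $\rho_j=0$ for $j\in[K]$. In each step:

1. **Rest** (period 1). Do not probe. Let $\hat v$ be the average observation.
2. **Scan** (period 2). If seated, probe each $j\ne s$ with probability $q=\min\{\eta,\,ax_1/(\hat v\ell)\}$. Let $z_j$ be the sum of the observations from probes of $j$, divided by $q\ell$. *Flag* $j$ if $z_j-w_j\ge\hat v/2$.
3. **Audit** (period 3). If seated, run Audit$(j,x_1)$ for each flagged $j$. In the first step of a cycle, also run Audit$(j,x_0)$ for each unflagged $j\ne s$. The audits run in parallel.
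4. **Survey** (period 4). Do this if an audit raised an alarm, or if standing in an open step. Probe every arm with probability $\eta$. Let $\hat u_j$ be the sum of the observations from probes of $j$, divided by $\eta\ell$. An arm is a *clear winner* if its estimate exceeds $0$ and all other estimates by more than $2\varepsilon_b$.
5. **Move.** Apply the first rule that fits.
   - If seated and $\hat v\le w_s/2$, set $s\leftarrow0$.
   - If a survey produced a clear winner $j$, set $s\leftarrow j$ and $w\leftarrow\hat u$.
   - If seated, set $w_s\leftarrow\hat v$ and $w_j\leftarrow z_j$ for $j\ne s$.

**Subroutine 2** Audit$(j,x)$, with *strength* $x$

1. Start at level $h=\rho_j$.
2. At level $h$, probe $j$ with probability
$$q_h=\min\Big\{\frac{ax\,2^{h-\rho_j}4^h}{\ell},\ \eta\,2^{h-b}\Big\}.$$
Keep the sum of $X-\hat v+2^{-h}$ over the probes of $j$ made at this level. When the sum reaches $2^h$, *pass* to level $h+1$.
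3. If level $b$ is passed, raise an alarm and stop. Otherwise stop when the period ends.
4. Let $F\le b+1$ be the final level. If this is the first step of the cycle, use $\rho_j=\max\{F-1,0\}$ from the next cycle on.

Level $h$ tests whether arm $j$ is worse than the seat by about $2^{-h}$. A worse arm stops the audit near the level that matches its gap. A better arm drives the audit through all the levels. The probing rate never falls during an audit, so the adversary can delay it only in proportion to what it spends.

**Theorem 3.2.** *In the model of Section 2, let every player run Algorithm 1 against an adversary satisfying (1). Almost surely, the seating is eventually constant and equal to a stable matching $m$. For every player $i$ and every $T\ge2$,*

$$Reg_i(T;m)=\mathcal O\Big(\Lambda\log T+\frac{N^{5/2}(C+C_0)}{\Delta}+B\Big),\tag{2}$$

*where*

$$\Lambda=\frac{N}{\Gamma^2}+\frac{N^2(N+K)\log(2NK)}{\Gamma},\qquad B=N^{5/2}\Big(\frac{NK}{\Delta}\Big)^3\log^9\frac{2NK}{\Delta\delta}.$$

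*The expected number of rounds up to $T$ whose matching differs from $m$ satisfies (2) with $K\Lambda$ in place of $\Lambda$. If $\sum_tc_i(t)\le C_0$ for all $i$, then $m=m^*$ with probability at least $1-\delta$.*

**Remark 3.3.** The theorem also covers misbehaving participants. Suppose that proposals or acceptances are overridden arbitrarily in at most $D$ rounds, each selected before its coins are drawn. By setting $c_i(t)=1$ in those rounds, the adversary can reproduce all resulting observations. Hence (2) holds with $C+D$ in place of $C$.

**Proof sketch.** Once $\ell$ exceeds a constant multiple of $C/\Delta$ and a polynomial threshold, rests and surveys are accurate. Call a player vigilant if her references correctly record that the arms she prefers are unavailable. With high probability such a player follows the exact dynamics and stays vigilant. Every other player becomes vigilant with a large constant probability in each cycle. A potential argument and Lemma 3.1 then show that the market settles. Afterwards an audit of an arm with gap $g$ uses $\mathcal O(g^{-2})$ probes on average, independently of the time. There are $\mathcal O(\log T)$ cycles. The full proof is in Appendices C and D. □

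Table 1: Guarantees under corruption. The first two rows are as stated by Anonymous (n.d.), for their gap and their adversary.

| Algorithm | Feedback | Benchmark | Regret |
|---|---|---|---|
| Robust ETGS, known $C$ | reward and true matching | player-optimal | $\mathcal O\big(\frac{K\log T}{\Delta^2}+\frac{KC}{\Delta}\big)$ |
| Multi-layer ETGS race | reward and true matching | player-optimal | $\mathcal O\big(K(\log T+C)\log^{1.5}T\,(\frac1{\Delta^2}+\frac{\sqrt{\log T}}{\Delta})\big)$ |
| Algorithm 1, $C_0=0$ | reward only | limiting stable matching | $\mathcal O\big(\Lambda\log T+\frac{N^{5/2}C}{\Delta}+B\big)$ |

## 4 LOWER BOUND

Two features of Theorem 3.2 are easily seen to be necessary. The first is the term $N\log T/\Gamma^2$, by the argument of Sankararaman et al. (2021). Take a serial dictatorship with Bernoulli rewards in which each player's own arm has mean $1/2$. Each of the first $N-1$ players values the last player's arm at $1/2-\Gamma$, and all other means are below $1/4$. Under any algorithm with subpolynomial regret on all instances, each of these players must occupy that arm for $\Omega(\log T/\Gamma^2)$ rounds. Each such round costs the last player a constant.

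The second is the order of the rate in (1). An allowance of $\Delta$ per round can swap two arms with deterministic rewards $2\Delta$ and $\Delta$ forever.

The next result shows that corruption must cost more in larger markets. The adversary can stall the news of a vacancy at one player after another.

**Theorem 4.1.** *Let $N\ge3$, $K=N+1$ and $0<\Delta\le1/4$. There are one-to-one markets $\nu,\nu'$ with deterministic rewards, unique stable matchings and best-response gaps in $[\Delta,2\Delta]$ that have the following property. Suppose that a reward-only algorithm gives every player regret $o(T)$ in $\nu$ without corruption. Then, for $T\ge N$, some adversary in $\nu'$ spends at most $17\Delta T/N$ on each player and gives player $N$ regret at least $T/2-o(T)$. In particular, a guarantee $o(T)+\kappa C$ requires $\kappa\ge N/(34\Delta)$.*

Finally, we justify the benchmark.

**Proposition 4.2.** *There are one-to-one markets $\nu,\nu'$ with $N=K=2$ and $\Delta=1/4$ that have the following property. Suppose that an algorithm gives both players regret at most $R\ge1$ over $T$ rounds in $\nu$ without corruption. Then an adversary with total budget $128R^2$ per player forces player-optimal stable regret at least $T/8-R$ in $\nu'$. This remains true if the players also observe the true matching.*

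A player-optimal bound polynomial in $\log T$ and $C$ therefore requires an adversary that sees less than ours does. Both proofs are in Appendix E.

## 5 CONCLUSION AND LIMITATIONS

Robust learning of a stable matching does not need a trusted channel or any messages. For a fixed market size and up to the term $B$, our regret has the optimal orders $\log T/\Gamma^2$ and $C/\Delta$.

We have not determined the dependence of the corruption term on $N$, which lies between $N$ and $N^{5/2}$. The term $B$ and the constants are large, and we report no experiments. The players need a common clock, and markets in which a player can be shut out of every arm are not covered.

## REFERENCES

H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing*, 40(1):92–106, 2011.

Anonymous. Bandit learning in matching markets robust to adversarial corruptions. Manuscript under double-blind review, n.d.

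A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

Y. Blum, A. E. Roth, and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory*, 76, 1997.

S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. In *COLT*, 2020.

J. Chen, M. Gao, and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.

S. R. Etesami and R. Srikant. Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach. arXiv:2407.21294, 2024.

D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 2006.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

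S. Gilbert, V. King, S. Pettie, E. Porat, J. Saia, and M. Young. (Near) optimal resource-competitive broadcast with jamming. In *SPAA*, 2014.

A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*, 2019.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. In *SODA*, 2023.

F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. In *NeurIPS*, 2024.

A. Kunisetty and A. Ghosh. Matching markets meet cumulative prospect theory: Towards optimal and adversarially robust learning. arXiv:2606.19883, 2026.

M. Laveau, G. Manoussakis, J. Beauquier, T. Bernard, J. Burman, J. Cohen, and L. Pilard. Self-stabilizing distributed stable marriage. In *SSS*, 2017.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. In *AISTATS*, 2020.

L. T. Liu, F. Ruan, H. Mania, and M. I. Jordan. Bandit learning in decentralized matching markets. *JMLR*, 22, 2021.

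T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

S. Mahesh, A. Rangi, H. Xu, and L. Tran-Thanh. Multi-player bandits robust to adversarial collisions. arXiv:2211.07817, 2022.

C. Maheshwari, E. Mazumdar, and S. Sastry. Decentralized, communication- and coordination-free learning in structured matching markets. In *NeurIPS*, 2022.

A. E. Roth and M. Sotomayor. *Two-Sided Matching*. Cambridge University Press, 1990.

A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. In *AISTATS*, 2021.

V. Shah, B. L. Ferguson, and J. R. Marden. Trial-and-error learning in decentralized matching markets. arXiv:2411.02377, 2024.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

## APPENDIX

## A RELATED WORK

**Corruption.** Lykouris et al. (2018) introduced corrupted stochastic bandits, and Gupta et al. (2019) made the dependence on $C$ additive. The closest work to ours is Anonymous (n.d.). Kunisetty & Ghosh (2026) adapt its layered algorithm to prospect-theoretic preferences. Both rely on uncorrupted coordination. Mahesh et al. (2022) allow adversarial collisions in multi-player bandits, where arms have no preferences. We know of no earlier regret bound for matching markets that allows acceptance information to be corrupted.

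**Learning with little coordination.** The following results assume honest feedback. Liu et al. (2021) treat general markets with an observed matching, at a cost exponential in $N$. Maheshwari et al. (2022) use only a player's own outcomes, in $\alpha$-reducible markets. Etesami & Srikant (2024) obtain logarithmic regret in hierarchical markets and a slower convergence guarantee in general ones. Shah et al. (2024) study trial-and-error learning from noiseless utilities. Chen et al. (2026) recover the player-optimal matching after arrivals and departures, with logarithmic cost and no common clock. Their players coordinate through exact acceptance signals.

**Techniques.** The two phases of Lemma 3.1 come from Ackermann et al. (2011), and were used for self-stabilization with explicit communication by Laveau et al. (2017). The invariant of the open phase is the quasi-stability of Blum et al. (1997). Holding an action while testing alternatives at random times follows Foster & Young (2006). Each audit level is a one-sided sequential test in the manner of Wald (1945). Section D.4 uses the classical optimality argument for deferred acceptance (Roth & Sotomayor, 1990). The attack in Proposition 4.2 adapts the threshold jammer of Gilbert et al. (2014). Bubeck et al. (2020) also exploit the independence of the players' coins with an adaptive adversary.

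## B PROOF OF LEMMA 3.1

In closed steps, a player can move to a strictly better admissible arm at most $N-1$ times and can stand up at most once. There are thus at most $N^2$ changes. A step without a change is a fixed point, so after $N^2$ closed steps every seated player holds her best response. In particular:

(Q) No seated player prefers an available arm to her seat.

Consider an open step from a seating $s$ satisfying (Q). Accepted players do not move. The new occupants of arm $j$ are therefore $\mathrm{Ch}_j(S_j(s))\cup E_j$, where $E_j$ is the set of entrants. By path independence,

$$\mathrm{Ch}_j\big(\mathrm{Ch}_j(S_j(s))\cup E_j\cup\{i\}\big)=\mathrm{Ch}_j\big(S_j(s)\cup E_j\cup\{i\}\big).$$

By substitutability, an arm that was unavailable to $i$ remains unavailable. Entrants choose their best available arms, so (Q) persists.

A player leaves an arm only when it is unavailable to her, and so never returns to it. She therefore enters at most $N$ times and stands up at most $N$ times. After $2N^2$ open steps the seating is a fixed point. At a fixed point of the open step, every player holds her best response. □

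## C STATISTICAL LEMMAS

Fix a step of cycle $b$ with seating $s$, and a player whose index we omit. Write $u_j=u_{i,j}(s)$ and $v=u_{s_i}$. Let $I_j(t)$ indicate that she probes $j$ in round $t$. Let $Y_j(t)$ be the true reward she would receive from $j$, given the other proposals in that round.

Every probing probability is at most $\eta$. The probability that anyone probes in a given round is thus at most $NK\eta=2^{-b}$. Given the past, $I_j(t)$ and $Y_j(t)$ are independent, and

$$\big|\mathbb E[Y_j(t)\mid\text{past}]-u_j\big|\le2^{-b}.\tag{3}$$

We use a standard inequality (cf. Beygelzimer et al., 2011). Here $\mathbb E_t$ denotes expectation given the past.

**Lemma C.1.** *Let $(Z_t)$ be adapted with $|Z_t|\le2$, and let $0<\lambda\le1/2$ and $y>0$. With probability at least $1-e^{-y}$, for all $n$,*

$$\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\le\lambda\sum_{t\le n}\mathbb E_tZ_t^2+\frac y\lambda .$$

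*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\lambda\sum(Z_t-\mathbb E_tZ_t)-\lambda^2\sum\mathbb E_tZ_t^2\big)$ is a supermartingale. Apply Ville's inequality. □

Suppose that $j$ is probed with a fixed probability $q$ during a stretch of rounds beginning at a stopping time. The allowance $c(t)$ is chosen before the coins. We may therefore apply Lemma C.1 to $I_j(t)c(t)$ with $\lambda=1/2$, including the adversary's choice in the past. With probability at least $1-e^{-y}$, every initial segment $J$ of the stretch satisfies

$$\sum_{t\in J}I_j(t)\,|X(t)-Y_j(t)|\le2q\,c(J)+2y.\tag{4}$$

**Lemma C.2.** *Suppose that $j$ is probed with probability $q$ throughout a period $J$, and let $z=(q\ell)^{-1}\sum_{t\in J}I_j(t)X(t)$. For $0<\lambda\le1/2$, with probability at least $1-3e^{-y}$,*

$$|z-u_j|\le2\cdot2^{-b}+\lambda u_j+\frac{2y}{\lambda q\ell}+\frac{2c(J)}{\ell}.$$

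*Proof.* Apply Lemma C.1 to $\pm I_jY_j$, whose conditional second moment is at most $q(u_j+2^{-b})$. Then use (3) and (4). □

The lemma also covers a seated player's rest average, with $q=1$ and target $v$. A *gross failure* occurs when such an average, or a survey estimate, misses its target by more than $5NKy_b2^{-b}+2c(J)/\ell$. Take $\lambda=2^{-b}$ and $y=y_b$. A cycle has at most $LN(K+1)$ such estimates, so for every $b\ge1$,

$$\mathbb P(\text{gross failure in cycle }b\mid\text{past})\le\delta\,16^{-b}.\tag{5}$$

Let $b_0$ be the least integer such that all $b\ge b_0$ satisfy

$$2^b\ge\frac{10^5NK(b+1)^2(y_b+x_1)}{\Delta},\qquad 8^b\ge\frac{1000(C+C_0)}{\Delta}.\tag{6}$$

Then

$$8^{b_0}=\mathcal O\Big(\frac{C+C_0}{\Delta}+\Big(\frac{NK}{\Delta}\Big)^3\log^9\frac{2NK}{\Delta\delta}\Big).\tag{7}$$

For $b\ge b_0$, every period has $c(J)\le\Delta\ell/500$, and $\varepsilon_b\le\Delta/100$. In the absence of a gross failure, rest averages and survey estimates are within $\Delta/100$ of their targets. Every survey then has the true best response as its clear winner.

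In the remaining lemmas of this appendix, $b\ge b_0$. We condition on any history up to the start of the relevant period in which $|\hat v-v|\le\Delta/100$.

**Lemma C.3 (scan).** *If $v\ge\Delta$, then for each $j\ne s_i$, with probability at least $1-3e^{-x_1}$,*

$$|z_j-u_j|\le\max\{u_j,v\}/16 .$$

*Proof.* Use Lemma C.2 with $\lambda=1/100$ and $y=x_1$. Its third term is $\max\{200x_1/(\eta\ell),\,200\hat v/a\}\le v/40$. The first and fourth terms sum to at most $\Delta/200$. □

**Lemma C.4 (progress of an audit).** *Consider an audit of $j$ with strength $x\in\{x_0,x_1\}$, and put $g=v-u_j$.*

*(a) If $g\le-\Delta$, the audit raises an alarm with probability at least $1-4e^{-x}$.*

*(b) If $g\ge\Delta$, its final level satisfies $2^{-F}<2g$ with probability at least $1-4e^{-x}$.*

*Proof.* Write $\rho=\rho_j$. Call a level $h\in[\rho,b]$ *easy* if we are in case (a), or if we are in case (b) and $2^{-h}\ge2g$. The easy levels form an initial segment of $[\rho,b]$. By (6) we have $2^{-b}<2\Delta$, so in both cases it suffices to show that all easy levels are passed.

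At an easy level, $d=2^{-h}-g$ satisfies $d\ge\Delta$ and $d\ge2^{-h-1}$. The uncorrupted increment $I_j(Y_j-\hat v+2^{-h})$ has conditional mean at least $0.98\,q_hd$ and conditional second moment at most $4q_h$.

Put $k=h-\rho$ and $y=x(k+1)$. Apply Lemma C.1 to the negated increments with $\lambda=2^{-h}/32$, so that $4\lambda\le d/4$, and use (4). With probability at least $1-2e^{-y}$, for every $n$, the audit's sum after $n$ rounds at this level is at least

$$0.7\,q_hdn-34\,y2^h-2q_hc(J_h),$$

where $J_h$ is the interval spent at the level. The sum is below $2^h$ until the level is passed. Therefore

$$|J_h|\le1+\frac{50\,y2^h}{q_hd}+\frac{3c(J_h)}{\Delta}\le1+\frac{100(k+1)2^{-k}\ell}{a}+\frac{50x(k+1)NK4^b}{\Delta}+\frac{3c(J_h)}{\Delta}.$$

The second inequality treats the two terms in the definition of $q_h$ separately. It uses $1/d\le2^{h+1}$ for the first and $1/d\le1/\Delta$ for the second.

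The intervals $J_h$ are disjoint and lie in one period. By (6), their total length over the easy levels is at most

$$b+1+0.04\,\ell+0.0005\,\ell+0.006\,\ell<\ell .$$

So the period cannot end at an easy level. The total failure probability is at most $\sum_{k\ge0}2e^{-x(k+1)}\le4e^{-x}$. □

**Lemma C.5 (cost of an audit).** *Suppose that $g=v-u_j\ge\Delta$ and $4^b\ge4C/(NK)$. Put $\Psi(\rho)=4^\rho+(2000/g)^32^{-\rho}$. An audit of strength $x\in\{x_0,x_1\}$ that starts at level $\rho$ has the following properties.*

*(a) It raises an alarm with probability at most $2\exp(-\Delta2^b/70)$.*

*(b) It makes at most $2ax\Psi(\rho)$ probes in expectation.*

*(c) For $\rho'=\max\{F-1,0\}$, we have $\mathbb E\Psi(\rho')\le\Psi(\rho)/2+\mathcal O(g^{-2})$.*

*Proof.* Let $h^*$ be the least integer with $g2^{h^*}\ge1000$. Then $2^{h^*}<2000/g$ and $h^*\le b$. At a level $h\ge h^*$, the uncorrupted increments have conditional mean at most $-0.9\,q_hg$. Apply Lemma C.1 with $\lambda=g/32$, together with (4) and (1). With probability at least $1-2e^{-y}$, the audit's sum after any number $n$ of rounds at this level is at most

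$$-0.9\,q_hgn+\frac{q_hgn}{8}+\frac{32y}{g}+2q_h\Big(C+\frac{\Delta n}{1000}\Big)+2y\ \le\ 2q_hC+\frac{34y}{g}.$$

Since $q_h\le2^h4^{-b}/(NK)$, we have $2q_hC\le2^h/2$. Taking $y=g2^h/70$ keeps the sum below $2^h$. Hence

$$\mathbb P(\text{level }h\text{ is passed})\le2\exp(-g2^h/70)\qquad(h\ge h^*).$$

The case $h=b$ gives (a).

Put $\bar h=\max\{\rho,h^*\}$. For $k\ge0$ we get $\mathbb P(F\ge\bar h+k+1)\le2\exp(-14\cdot2^k)$. It follows that

$$\mathbb E\,8^F\le2\cdot8^{\bar h},\qquad\mathbb E\,4^F\le2\cdot4^{\bar h}.$$

The probing probability never exceeds $ax8^F2^{-\rho}/\ell$, and $8^{\bar h}2^{-\rho}\le\Psi(\rho)$. This gives (b).

For (c), first note that $\mathbb E\,4^{\rho'}\le1+4^{\bar h}/2\le4^\rho/2+\mathcal O(g^{-2})$. Next, $2^{-\rho'}\le2\cdot2^{-F}\le2\cdot2^{-\rho}$ always holds. Lemma C.4(b) then gives

$$\mathbb E\,2^{-\rho'}\le4g+8e^{-x}2^{-\rho}\le4g+2^{-\rho}/2 .$$

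Combining the two estimates proves (c). □

## D PROOF OF THEOREM 3.2

### D.1 THE MARKET SETTLES

At the start of a step, call player $i$ *vigilant* if she is standing, or if her seat $s_i$ is admissible and

$$|w_{s_i}-\mu_{i,s_i}|\le\frac{\mu_{i,s_i}}8,\qquad w_j\le\frac{\mu_{i,s_i}}8\quad\text{whenever }\mu_{i,j}>\mu_{i,s_i}.\tag{8}$$

Call the market *settled* if the seating is stable and every player satisfies the first inequality in (8).

A *minor failure* occurs if, after an accurate rest, either of the following happens:

- a player with $v\ge\Delta$ has a scan estimate violating the bound of Lemma C.3;
- an audit of strength $x_1$ of a player's best response raises no alarm.

By Lemmas C.3 and C.4, a cycle $b\ge b_0$ contains a minor failure with conditional probability at most $\pi=7LNKe^{-x_1}$.

**Lemma D.1.** *Consider a step of a cycle $b\ge b_0$ with no gross failure.*

*(a) If the market is settled, it remains settled with the same seating.*

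*(b) If there is no minor failure, a vigilant player moves as in Section 3.1 and remains vigilant.*

*(c) If there is no minor failure and this is the first step of the cycle, then any other player becomes vigilant, unless she audits her best response without raising an alarm.*

*Proof.* We begin with three observations.

First, suppose that a player's seat is admissible and satisfies the first inequality in (8). If she is rejected, then $\hat v\le\Delta/100\le w_{s_i}/2$. If she is accepted, then $\hat v\ge0.99\,\mu_{i,s_i}>w_{s_i}/2$. So she stands up exactly when she is rejected.

Second, a player who adopts the winner of a survey moves to her best response. All better arms have payoff zero and her estimates are within $\Delta/100$, so she is then vigilant.

Third, suppose that a player already holds her best response and applies the last move rule. Then $w_{s_i}=\hat v$ satisfies the first inequality in (8). Without a minor failure, every better arm has $z_j\le v/16$, so she is vigilant.

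These observations prove (a). They also prove (b), except for an accepted player whose best response is some $j\ne s_i$. For her, (8) gives $w_j\le v/8$, while $z_j\ge15u_j/16\ge15v/16$. So $j$ is flagged, its audit raises an alarm, and she adopts $j$ after the survey.

For (c), a player who stands up is vigilant by definition. One who holds her best response is covered by the second and third observations. Any other player audits her best response in this step, and an alarm leads to the second observation. □

At the start of cycle $b\ge b_0$, let $U_b$ be the number of players who are not vigilant. Put $V_b=0$ if the market is settled, and $V_b=1+256U_b$ otherwise. Always $V_b\le257N$.

If $V_b=0$, then $V_{b+1}=0$ unless there is a gross failure. Suppose instead that $V_b>0$. Let $U'$ count the non-vigilant players who, in the first step, have an accurate rest and audit their best response without an alarm. By Lemma C.4(a), $\mathbb EU'\le4e^{-10}U_b\le U_b/128$.

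If the cycle has no failure of either kind, Lemma D.1 gives $U_{b+1}\le U'$. If moreover $U_b=0$, the cycle follows the exact dynamics, and by Lemma 3.1 it ends settled. Therefore

$$V_{b+1}\le\mathbb I\{U_b\ge1\}+256U'+257N\cdot\mathbb I\{\text{some failure}\}.$$

The choice of $x_1$ gives $257N\pi\le1/64$, and $3U_b+1/64\le V_b/64$. Using (5), we obtain in all cases

$$\mathbb E[V_{b+1}\mid\text{past}]\le V_b/64+257N\cdot16^{-b}.$$

Iterating yields $\mathbb EV_b=\mathcal O\big(N64^{-(b-b_0)}+N16^{-b}\big)$.

Call cycle $b$ *calm* if $b\ge b_0$, it starts settled, and it has no gross failure. For $b\ge b_0$,

$$\mathbb P(b\text{ is not calm})=\mathcal O\big(\min\{1,N64^{-(b-b_0)}\}+N16^{-b}\big).$$

Splitting the sum where $64^{b-b_0}$ reaches $N$ gives

$$\sum_{b\ge1}8^b\,\mathbb P(b\text{ is not calm})=\mathcal O(\sqrt N\,8^{b_0}).\tag{9}$$

Hence there is almost surely a last cycle $b^*$ that is not calm. By Lemma D.1(a), the seating after it is a constant stable matching $m$. By (9), the expected number of rounds up to the end of cycle $b^*$ is $\mathcal O(L\sqrt N\,8^{b_0})$.

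### D.2 THE COST OF STAYING SETTLED

A *run* begins at the start of a cycle $b'\ge b_0$ if the market is settled and cycle $b'-1$ was not calm. It ends with the first period that has a gross failure. The seating is constant during a run.

**Lemma D.2.** *Condition on any history at which a run begins in cycle $b'$. Each player's expected regret during the run, up to time $T$ and against the run's seating, is $\mathcal O(L8^{b'}+LC+\Lambda\log T)$. The expected number of these rounds in which someone probes satisfies the same bound with $K\Lambda$ in place of $\Lambda$.*

*Proof.* Let $s$ be the seating. Put $v_k=\mu_{k,s_k}\ge\Gamma$ and, for $j\ne s_k$, put $g_{k,j}=v_k-u_{k,j}(s)\in[\Gamma,v_k]$. A round without probes realizes $s$ and has no regret. Below we count only rounds within the run.

*Initial cycles.* Let $b_1$ be the least $b\ge b'+1$ with $4^b\ge4C/(NK)$. Then

$$4^{b_1}\le4^{b'+1}+16C/(NK).\tag{10}$$

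Cycle $b$ has at most $4L\ell2^{-b}=4L4^b$ rounds with a probe, in expectation. So the cycles before $b_1$ cost $\mathcal O(L8^{b'}+LC)$. From now on $b\ge b_1$.

*Surveys.* Every player is seated, so a survey requires an alarm. By Lemma C.5(a), the expected number of survey rounds with a probe is at most

$$\sum_b L\cdot2NK\,e^{-\Delta2^b/70}\cdot4^b=\mathcal O(LNK/\Delta^2)=\mathcal O(L8^{b'}).$$

*Scans.* In one cycle, player $k$ makes $\mathcal O(Lx_1/v_k)$ scan probes of each arm in expectation.

*Audits.* Fix a pair $(k,j)$ with $j\ne s_k$. The starting level for cycle $b$ is determined by the audit in the first step of cycle $b-1$. Let $\Psi_b$ be the value of $\Psi$ at that level, or zero if the run ended before that audit.

Arm $j$ is not flagged if both $z_j$ and $w_j$ are within $v_k/16$ of $u_{k,j}(s)$. The reference $w_j$ comes from the preceding step, which also lies in the run. It is either an accurate survey estimate or a scan estimate. Since $L\ge3$, both relevant scans take place after $\Psi_b$ is determined. By Lemma C.3, given the history that determines $\Psi_b$, each step of cycle $b$ has a flag within the run with probability at most $6e^{-x_1}$.

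By Lemma C.5(b), the expected number of audit probes for this pair in cycle $b$ is therefore at most

$$2a\big(x_0+6Lx_1e^{-x_1}\big)\mathbb E\Psi_b=\mathcal O(\mathbb E\Psi_b).$$

Lemma C.5(c) gives $\mathbb E\Psi_{b+1}\le\mathbb E\Psi_b/2+\mathcal O(g_{k,j}^{-2})$. Also $\Psi_{b_1}\le4^{b_1}+\mathcal O(\Delta^{-3})$. Only $\mathcal O(\log T)$ cycles begin by time $T$, so the pair makes

$$\mathcal O\big(4^{b_1}+\Delta^{-3}+g_{k,j}^{-2}\log T\big)$$

audit probes in expectation. By (6) and (10), the first two terms sum over all $NK$ pairs to $\mathcal O(8^{b'}+C)$.

*Converting probes into regret.* Apart from the terms already bounded, the pair $(k,j)$ contributes

$$\mathcal O\big((g_{k,j}^{-2}+Lx_1/v_k)\log T\big)$$

probes. Summing over all pairs gives $\mathcal O(K\Lambda\log T)$, which proves the second claim.

Now fix player $i$. If she does not probe, substitutability implies that she loses her seat only when another player probes $s_i$. This costs her at most one. If she probes $j$, her expected regret in that round is at most $g_{i,j}+2^{-b}\le2g_{i,j}$. The coefficient of $\log T$ in her regret is thus of order

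$$\sum_{k:\,s_k\ne s_i}\Big(\frac1{g_{k,s_i}^2}+\frac{Lx_1}{v_k}\Big)+\sum_{j\ne s_i}g_{i,j}\Big(\frac1{g_{i,j}^2}+\frac{Lx_1}{v_i}\Big)\le\frac N{\Gamma^2}+\frac{NLx_1}{\Gamma}+\frac K\Gamma+KLx_1=\mathcal O(\Lambda).\qquad\square$$

### D.3 THE REGRET BOUND

Charge one for every round up to the end of cycle $b^*$. All later rounds form a run with seating $m$. Their regret is at most the sum, over all runs, of the nonnegative quantities bounded in Lemma D.2.

Every run except the last ends with a gross failure. By (5), the expected number of runs is at most two. A run beginning in cycle $b'$ follows a cycle that is not calm, so (9) gives

$$\mathbb E\sum_{\text{runs}}8^{b'}=\mathcal O(\sqrt N\,8^{b_0}).$$

Altogether,

$$Reg_i(T;m)=\mathcal O\big(L\sqrt N\,8^{b_0}+LC+\Lambda\log T\big).$$

Substituting $L=3N^2$ and (7) proves (2). The second claim of Lemma D.2 bounds the number of rounds whose matching differs from $m$ in the same way.

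### D.4 PLAYER-OPTIMALITY

Suppose that $\sum_tc_i(t)\le C_0$ for all $i$. By (5), with probability at least $1-\delta$ no cycle has a gross failure. Every survey estimate is then within $\varepsilon_b$ of its target, so every clear winner is a true best response.

Fix any stable matching $m'$. We show by induction that every seated player $k$ likes her seat at least as much as $m'_k$. This holds initially, when nobody is seated.

Assume that it holds for $s$. Fix a player $i$, and put $j=m'_i$ and $M=S_j(m')$. Suppose that $k\in\mathrm{Ch}_j(M\cup S_j(s))$ and $k\notin M$. Then $k$ prefers $j$ to $m'_k$, and substitutability gives $k\in\mathrm{Ch}_j(M\cup\{k\})$. This contradicts the stability of $m'$. Hence $\mathrm{Ch}_j(M\cup S_j(s))\subseteq M$, and path independence gives

$$\mathrm{Ch}_j(M\cup S_j(s))=\mathrm{Ch}_j(M)=M\ni i.$$

By substitutability, $m'_i$ is available to $i$ under $s$. Her best response is therefore at least as good as $m'_i$, which completes the induction.

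The limit $m$ is stable and gives every player at least her reward in any stable matching. So $m=m^*$. □

## E PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 4.1.** Name the arms $a_0,\dots,a_N$. Arm $a_0$ ranks player 1 first. For $i\ge1$, arm $a_i$ ranks player $i$ first and, if $i<N$, player $i+1$ second. The rewards are deterministic:

- Player 1 values $(a_0,a_1)$ at $(2\Delta,4\Delta)$ in $\nu$ and at $(4\Delta,2\Delta)$ in $\nu'$.
- Each player $2\le i<N$ values $(a_{i-1},a_i)$ at $(4\Delta,2\Delta)$.
- Player $N$ values $(a_{N-1},a_N)$ at $(1,1/2)$.
- All other values are distinct numbers in $(0,\Delta/N]$.

Both best-response gaps lie in $[\Delta,2\Delta]$. Successively removing pairs who rank each other first shows that the stable matchings are unique. They are $i\mapsto a_i$ in $\nu$ and $i\mapsto a_{i-1}$ in $\nu'$.

Consider an uncorrupted execution in $\nu$. Player 1 has regret $o(T)$, so she holds $a_1$ in all but $o(T)$ rounds in expectation. Player 2 then obtains $a_1$ in only $o(T)$ rounds, so her regret bound forces her to hold $a_2$ in all but $o(T)$ rounds. Inductively, player $N-1$ holds $a_{N-1}$ in all but $o(T)$ rounds.

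Let $\tau=\lceil T/(N-2)\rceil$. Put $T_i=\min\{(i-1)\tau,T\}$ for $i<N$, and $T_N=T$. Note that $T_1=0$ and $T_{N-1}=T$.

In $\nu'$, the adversary maintains a shadow execution of $\nu$. Through round $T_i$, it uses player $i$'s real proposal in the shadow and shows her the shadow reward. After round $T_i$, it samples her shadow proposals itself from her algorithm. The shadow has the law of an uncorrupted execution in $\nu$.

Compare the real and shadow rewards of a player $i\ge2$ in a round $t\le T_i$.

- On $a_i$ they agree.
- On $a_{i-1}$ they depend only on the proposal of player $i-1$, so they agree if $t\le T_{i-1}$. The exceptions are at most $\tau$ rounds, which occur only for $i<N$ and in which the difference is at most $4\Delta$.
- On any other arm they differ by at most $\Delta/N$.

These allowances can be fixed in advance. They total at most $4\Delta\tau+\Delta T/N\le17\Delta T/N$.

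Player $N-1$ makes her shadow proposals throughout, and so she holds $a_{N-1}$ in all but $o(T)$ rounds. In those rounds player $N$ earns at most $1/2$, whereas her stable reward in $\nu'$ is $1$. Her regret is at least $T/2-o(T)$. □

**Proof of Proposition 4.2.** Arm $j$ ranks player $j$ first, and rewards are deterministic. Each player values her own arm at $1/2$. She values the other arm at $1/4$ in $\nu$ and at $3/4$ in $\nu'$. The player-optimal stable matching is the identity in $\nu$ and the swap in $\nu'$.

Let $p_t$ and $q_t$ be the probabilities, given the entire past, that players 1 and 2 do not propose to their own arms in round $t$. In $\nu$, the regret bound gives $\mathbb E\sum_tp_t\le4R$ and $\mathbb E\sum_tq_t\le4R$. Hence

$$\mathbb E\sum_t\sqrt{p_tq_t}\le4R.$$

The two markets produce different observations only when both players leave their own arms. The coins are independent, so this has conditional probability $p_tq_t$.

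Call a round *heavy* if $\sqrt{p_tq_t}\ge1/(16R)$. In $\nu$, the expected number of heavy rounds is at most $64R^2$. So with probability at least $3/4$ there are at most $256R^2$ of them. The expected number of other rounds in which both players leave is at most $4R/(16R)=1/4$.

In $\nu'$, the adversary gives each player an allowance of $1/2$ in the first $\lfloor256R^2\rfloor$ heavy rounds. In those rounds it displays any reward $3/4$ as $1/4$. Its total budget is at most $128R^2$ per player.

Couple the two executions by using the same coins. With probability at least $1/2$, all proposals, matchings and observations coincide through round $T$. In $\nu'$, player 1 never earns more than her optimal stable reward $3/4$, and she loses $1/4$ whenever she proposes to her own arm. Her player-optimal stable regret is therefore at least $\frac14(T/2-4R)=T/8-R$. □
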